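# Global Cooperative Manipulation without Communication: The Exact Disturbance Margin and the Cost of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $N$ robotic agents that rigidly grasp an object can bring it, from rest at any orientation, close to a desired pose by a fixed deadline. Disturbances and sensor errors are bounded and worst-case, and the sensor errors may be arbitrarily small. We assume known dynamics, compact convex wrench sets fixed in the object frame, and a team that is jointly strong enough. Without communication, a deterministic protocol exists if and only if some single agent's wrench set is wider than the (symmetric) disturbance set in some direction. Necessity holds for all causal controllers, including hybrid and adaptive ones, even with noisy, delayed force/torque measurements. Under proportional load sharing with gravity compensated, the disturbance margin is therefore the largest load sharing coefficient, whereas a centralized team attains their sum. The criterion extends to every fixed communication graph. Private randomization overcomes the obstruction, but without force/torque sensors, and against disturbances that react to the applied wrenches, $N$ equal agents need time exponential in $N$. We determine the exponent in the limit of small sensor errors.

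## 1. Introduction

Robots cooperate in manipulation so that their strengths add up. It is desirable to obtain this benefit without on-line communication. Verginis et al. (2017) propose a quaternion-based protocol in which each agent uses only its own state and carries a prescribed share $c_i$ of the load, and Verginis et al. (2020) extend it to disturbances. Culbertson et al. (2021) obtain almost global convergence with unknown grasp geometry, using a measurement common to all agents. In Wang and Schwager (2016), the object's motion replaces messages. This is an instance of implicit communication through a plant (Grover and Sahai, 2010).

A separate issue is the topology of rotations. Verginis et al. (2017) exclude an initial orientation error of 180 degrees, and indeed no continuous time-invariant state feedback stabilizes an orientation globally (Bhat and Bernstein, 2000). Discontinuous memoryless laws are vulnerable to small noise (Sanfelice et al., 2006). For a single controller, hybrid feedback resolves the difficulty by storing a decision about which way to turn (Mayhew et al., 2011; Berkane et al., 2015). In a team, however, each agent makes this decision from its own sensor, and opposite decisions cancel. Related deadlocks occur in cooperative transport by ants (McCreery et al., 2016).

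In this paper, we find exactly what a team loses by not communicating. The task is to steer the object from rest at an arbitrary orientation to a neighborhood of a desired pose by a fixed deadline. The dynamics are known, and the disturbance and sensor errors are worst-case. Suppose for simplicity that gravity is compensated, that agent $i$ can apply the wrenches in $c_iW$, where $W$ is a symmetric convex body and $\sum_ic_i=1$, and that the disturbance lies in $\rho W$. We prove the following.

1. A deterministic communication-free protocol exists if and only if $\rho<\max_ic_i$. Otherwise, for every protocol, every positive sensor error bound and every time $T$, some execution has an orientation error of exactly 180 degrees at time $T$. Noisy force/torque sensors with any positive delay do not change this.
2. On a directed communication graph, the margin is the largest total share reachable from one agent. If the initial error is kept away from 180 degrees, every $\rho<1$ is tolerated without communication.
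3. With private random bits, every $\rho<1$ is tolerated with high probability. For $N$ equal agents without force/torque sensors, facing a disturbance that reacts to their wrenches, the optimal deadline grows exponentially in $N$. As the sensor error tends to zero, the exponent tends to

$$\varphi(\rho)=\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho).\tag{1}$$

Thus the topological obstruction that hybrid feedback removes for one controller returns for a team. To the best of our knowledge, neither this obstruction nor the exact margin has been established before.

Several ideas come from other fields. Our chains of executions follow impossibility proofs for consensus (Fischer et al., 1985; Santoro and Widmayer, 1989) and their topological form, loop agreement (Herlihy and Rajsbaum, 2003). The role of continuity is that of Buridan's principle (Lamport, 2012). Our masking condition is analogous to symmetrizability of an arbitrarily varying channel (Csiszár and Narayan, 1988). The voting rule adapts Ben-Or (1983). The closest precedent for the exponential lower bound is Lewko and Lewko (2013), who treat message passing with reset faults and do not identify a sharp exponent.

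Section 2 collects notation and background, and Section 3 formulates the problem. Section 4 contains the protocols and the converse results. Section 5 gives examples, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

We write $\mathcal N=\{1,\dots,N\}$. The Euclidean norm, which for matrices means the Frobenius norm, is $|\cdot|$. The closed unit ball of $\mathbb R^6$ is $\mathbb B$, and sums of sets are Minkowski sums. The matrix $S(a)$ satisfies $S(a)b=a\times b$, and $(\cdot)^\vee$ is the inverse of $S$. All signals are Borel measurable and locally bounded.

### 2.2 Unit Quaternions and Loops

The desired orientation is taken to be $I_3$. If $R\in SO(3)$ is a rotation by the angle $\vartheta\in[0,\pi]$, the scalar part $e_\eta$ of its unit quaternion satisfies $|e_\eta|=\cos(\vartheta/2)$, and $|R-I_3|=2\sqrt2\sin(\vartheta/2)$. Hence $e_\eta=0$ means an error of 180 degrees.

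Let $R^\circ(\ell)$, $\ell\in[0,1]$, be the rotation by $2\pi\ell$ about a fixed axis. This loop is not contractible, since its quaternion lift joins two antipodal points.

**Lemma 1.** *Every loop in $SO(3)$ that is freely homotopic to $R^\circ$ contains a point with $e_\eta=0$.*

*Proof.* The exponential map identifies $\{e_\eta\ne0\}$ with an open ball, in which all loops are contractible. ∎

## 3. Problem Formulation

### 3.1 Kinematics and Dynamics

Let $q=(p,R)$ be the object's pose and $v=(v_p,\omega)$ its velocity in the object frame. The state is
$$x=(q,v)\in\mathbb X=\mathbb R^3\times SO(3)\times\mathbb R^6\subset\mathbb R^{18}.$$
We use the coupled object-agent dynamics of Verginis et al. (2017), written in the object frame:

$$\dot p=Rv_p,\qquad \dot R=RS(\omega),\qquad M(q)\dot v+C(x)v+g(q)=a,\qquad a=\sum_{i\in\mathcal N}w_i+d.\tag{2}$$

Here $w_i$ is the control wrench of agent $i$ referred to the center of mass, $d$ is a disturbance, and $a$ is the net wrench. We put $n(x)=C(x)v+g(q)$.

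We take $M,C,g$ to be known smooth functions on all of $\mathbb X$, extended smoothly to $\mathbb R^{18}$. In particular, the grasp permits full rotations, as it does for modules rigidly attached to the object. The matrix $M$ is symmetric and uniformly positive definite, $\dot M-2C$ is skew-symmetric, and $g$ is bounded.

The constraints are $w_i\in W_i$ and $d\in D$. These sets are nonempty, compact and convex, and $D=-D$. Put $W=\sum_iW_i$ and $a_{\max}=\max_{a\in W+D}|a|$. For a fixed $\bar p\ge0$, the initial set, the safe set and the desired state are

$$\mathbb X_0=\{|p|\le\bar p,\ v=0\},\qquad \mathbb X_s=\{|p|\le\bar p+1,\ |v|\le1\},\qquad x_{\rm d}=(0,I_3,0).$$

Since $\frac{d}{dt}\frac12v^TMv=v^T(a-g)$, solutions from $\mathbb X_0$ with $|a|\le a_{\max}$ exist for all time and stay in a compact set on each interval $[0,T]$. They therefore have a common Lipschitz constant $\Lambda_T$ there. By Grönwall's inequality, they depend continuously on $(x(0),a)$ in the supremum norm.

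**Assumption 1.** There is $\beta>0$ such that $g(q)+D+2\beta\mathbb B\subset W$ whenever $|p|\le\bar p$.

This says that the whole team can hold the object against the disturbance, with some strength to spare. No single agent needs to be able to lift it.

### 3.2 Sensing and Communication

Agent $i$ has a reading $y_i(t)\in\mathbb R^{18}$ with

$$|y_i(t)-x(t)|\le\varepsilon\quad\text{for all }t.\tag{3}$$

The *audience* $\mathcal A_i\ni i$ is the set of agents that may use $y_i$. Without communication, $\mathcal A_i=\{i\}$. On a fixed directed graph with unlimited, instantaneous relaying, $\mathcal A_i$ is the set of agents reachable from $i$.

A *protocol* assigns to each agent $j$ a causal map from the signals $(y_i)_{i:\,j\in\mathcal A_i}$ to a signal $w_j$ with values in $W_j$. No continuity is required. The agents may have unlimited memory, a common clock and different laws. An *execution* consists of $x(0)\in\mathbb X_0$, a disturbance with values in $D$, and readings such that the resulting solution of (2) satisfies (3).

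Fix a tolerance $r\in(0,\frac12]$. An execution *succeeds with deadline $T$* if $x(t)\in\mathbb X_s$ for all $t\ge0$ and $|x(t)-x_{\rm d}|\le r$ for all $t\ge T$.

**Problem 1.** Find $\varepsilon>0$, $T>0$ and a protocol under which every execution succeeds with deadline $T$.

**Remark 1.** In the deterministic impossibility result, we also let the reading of agent $i$ include a signal $y_i^a$ with

$$|y_i^a(t)-a(t-\tau)|\le\varepsilon,\tag{4}$$

where $\tau>0$ is arbitrary and $a=0$ at negative times. Under a rigid grasp, the object's acceleration and the contact wrench of agent $i$ are smooth functions of $(x,a,w_i)$. So (4) covers noisy, delayed accelerometers and force/torque sensors.

## 4. Main Results

We first develop the tracking tools that both subsections use. Given a reference state $x_r$, define the pose error and the usual sliding variable (Slotine and Li, 1987):

$$e=\begin{bmatrix}R_r^T(p-p_r)\\ \frac12(R_r^TR-R^TR_r)^\vee\end{bmatrix},\qquad s(x,x_r)=v-v_r+\kappa e.$$

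These expressions are polynomial, so they can be evaluated at readings. Let $\mathbb X_1=\{x\in\mathbb X:\operatorname{dist}(x,\mathbb X_s)\le1\}$. Call a set of times *$\zeta$-sparse* if it meets each unit interval in measure at most $\zeta$.

**Lemma 2.** *There is $\kappa>0$ such that, for all $r'\in(0,1]$ and $\beta'>0$, some $\zeta=\zeta(r',\beta')\in(0,r')$ has the following property. Let $x,x_r$ solve (2) on $[0,T]$ with net wrenches $a,a_r$ bounded by $a_{\max}$. Let $x_r(t)\in\mathbb X_1$, let $|x(0)-x_r(0)|\le\zeta$, and let $\mathcal E$ be $\zeta$-sparse. Suppose that*

$$s^T(a-a_r)\le-\beta'|s|+\zeta\tag{5}$$

*at almost every $t\notin\mathcal E$ such that $|x-x_r|\le r'$ on $[0,t]$. Then $|x-x_r|<r'$ on $[0,T]$. The number $\zeta$ does not depend on $T$.*

*Proof.* All estimates are on the compact set where $x_r\in\mathbb X_1$ and $|x-x_r|\le1$. There the relative rotation angle is below $\pi/2$, so $|q-q_r|\le2|e|$.

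Differentiation gives $\dot e=E_1v-E_2v_r$, where $E_1,E_2$ are smooth in $(q,q_r)$ and equal $I_6$ when $q=q_r$. Thus $|\dot e-(v-v_r)|\le L|e|$ for some $L$. With $\kappa=L+1$,

$$\tfrac{d}{dt}|e|\le|s|-|e|\qquad\text{whenever }e\ne0.\tag{6}$$

The quantities $|x-x_r|$ and $|e|+|s|$ are within a constant factor $k_1$ of each other. Subtracting the two copies of (2) gives $M(q)\dot s=a-a_r+O(|x-x_r|)$. Hence $z=(s^TM(q)s)^{1/2}$ satisfies, for positive constants $m_1,m_2,k_2$,

$$m_1|s|\le z\le m_2|s|,\qquad z\dot z\le s^T(a-a_r)+k_2|s|(|e|+|s|).\tag{7}$$

Choose $\delta>0$ with $2k_1\delta<r'$ and $2k_2\delta\le\beta'/4$, and set $z^*=m_1\delta$. Take $\zeta$ so small that $|e(0)|\le\delta$, $z(0)<z^*/2$ and $\zeta\le\beta'z^*/(8m_2)$.

As long as $z\le z^*$, we have $|s|\le\delta$. Then (6) gives $|e|\le\delta$, and $|x-x_r|$ cannot reach $r'$. It therefore suffices to show that $z$ never reaches $z^*$.

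Suppose it first does so at time $t''$, and let $t'<t''$ be the last time at which $z=z^*/2$. On $[t',t'']$ we have $\zeta\le\beta'|s|/4$. By (5) and (7),
$$\dot z\le-k_-:=-\frac{\beta'}{2m_2}\ \text{ off }\mathcal E,\qquad \dot z\le k_+:=\frac{2a_{\max}+\beta'}{m_1}\ \text{ on }\mathcal E.$$
Integration yields
$$z^*/2\le-k_-(t''-t')+(k_-+k_+)\,\zeta\,(t''-t'+1).$$
This is impossible once $(k_-+k_+)\zeta<\min\{k_-,z^*/2\}$. ∎

Call a solution $x_r$ of (2), with net wrench $a_r$, *feasible* if at all times

$$|p_r|\le\bar p,\qquad |v_r|\le\tfrac12,\qquad a_r+D+\beta\mathbb B\subset W.\tag{8}$$

A state within $\frac12$ of a feasible reference lies in $\mathbb X_s$. Under Assumption 1, every constant reference in $\mathbb X_0$ is feasible.

For $x^0=(p^0,R^0,0)\in\mathbb X_0$, fix $\psi$ with $R^0=\exp S(\psi)$ and $|\psi|\le\pi$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\Gamma(x^0,t)$ be the state along the motion
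$$p_r=\chi(t/T_0)\,p^0,\qquad R_r=\exp\big(\chi(t/T_0)S(\psi)\big).$$
Both $v_r$ and $\dot v_r$ tend uniformly to zero as $T_0\to\infty$. Under Assumption 1, we can therefore fix $T_0$ so that all these references are feasible. Each starts at $x^0$ and equals $x_{\rm d}$ for $t\ge T_0$.

Divide time into *rounds* $[t_k,t_{k+1})$, with $t_k=kh$. Given an estimate $\hat x_{r,i}$ of the reference, agent $i$ applies throughout round $k$ the wrench

$$w_i\in\arg\min_{w\in W_i}\ s\big(y_i(t_k),\hat x_{r,i}(t_k)\big)^Tw,\tag{9}$$

with ties broken lexicographically.

**Lemma 3.** *For each $r'\in(0,\frac12]$ there is $\mu=\mu(r')\in(0,r')$, depending on the sets $W_i$ only through $W$, with the following property. Let $x_r$ be a feasible reference starting at a sampling instant. Suppose that $h$, $\varepsilon$, the initial error $|x-x_r|$ and all $|\hat x_{r,i}(t_k)-x_r(t_k)|$ are at most $\mu$. If all agents use (9), except in rounds whose union is $\mu$-sparse, then $|x-x_r|<r'$ throughout.*

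*Proof.* While $|x-x_r|\le r'$, the vector $s(y_i(t_k),\hat x_{r,i}(t_k))$ differs from the true $s$ during round $k$ by at most $k_3\mu$, for a constant $k_3$. So (9) gives
$$\sum_is^Tw_i\le\min_{w\in W}s^Tw+k_3\mu\sum_i\operatorname{diam}W_i .$$
Widths along the six coordinate axes add under Minkowski sums, so $\sum_i\operatorname{diam}W_i\le6\operatorname{diam}W$. For $s\neq0$, (8) gives $a_r-d-\beta s/|s|\in W$. Consequently
$$s^T(a-a_r)\le-\beta|s|+6k_3\mu\operatorname{diam}W.$$
Lemma 2 applies when $\mu$ is small enough. ∎

The agents must also select the same reference. Agreement on twelve bits suffices for this, at any precision. Fix $\Delta>4\varepsilon$. Let $u_i\in\mathbb R^{12}$ be the pose part of $y_i(0)/\Delta$, and let $b_{ij}\in\{\pm1\}$ encode the parity of an integer nearest to $u_{ij}$.

**Lemma 4.** *Suppose that all agents hold the same $b\in\{\pm1\}^{12}$, and that each $b_j$ equals $b_{lj}$ for some agent $l$. Then all agents can compute the same $x^*\in\mathbb X_0$, with $|x^*-x(0)|\le6\Delta$.*

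*Proof.* Fix $j$, and let $k$ be the integer chosen by such an agent $l$. For every $i$, we have $|u_{ij}-k|\le2\varepsilon/\Delta+\frac12<1$. Thus $k$ is the unique integer of parity $b_j$ nearest to $u_{ij}$, and agent $i$ recovers it.

The twelve integers, multiplied by $\Delta$ and completed by zero velocity, give a common point within $\sqrt{12}\,(\Delta/2+\varepsilon)<3\Delta$ of $x(0)$. Let $x^*$ be a point of $\mathbb X_0$ nearest to it, chosen by a fixed rule. ∎

Finally, the agents can estimate the net wrench without force sensors. Writing $y_i^v$ for the velocity part of $y_i$, put
$$\hat a_{ik}=M(y_i(t_k))\,\frac{y_i^v(t_{k+1})-y_i^v(t_k)}{h}+n(y_i(t_k)).$$
If $h,\varepsilon\le1$ and $x\in\mathbb X_s$ during round $k$, integrating (2) gives, for a constant $k_4$,

$$\Big|\hat a_{ik}-\frac1h\int_{t_k}^{t_{k+1}}a\,dt\Big|\le k_4\Big(h+\frac\varepsilon h\Big).\tag{10}$$

### 4.1 Deterministic Protocols

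Call agent $i$ *masked* if

$$\tfrac12(w-w')\in D\qquad\text{for all }w,w'\in\sum_{j\in\mathcal A_i}W_j.\tag{11}$$

Equivalently, the joint wrench set of its audience is no wider than $D$ in any direction. This condition decides Problem 1.

**Theorem 1.** *Consider system (2) under Assumption 1. Problem 1 is solvable if and only if some agent is not masked. More precisely:*

*(i) If some agent is not masked, a sampled-data protocol solves Problem 1. It uses no force/torque sensors, and its only explicit message consists of twelve bits sent by that agent to its audience.*

*(ii) If all agents are masked, then for every $\varepsilon>0$, every $T>0$ and every protocol, some execution satisfies $e_\eta(T)=0$. This remains true with the additional readings (4), and it does not require Assumption 1.*

*(iii) For every $\delta_0\in(0,1]$, Problem 1 restricted to $|e_\eta(0)|\ge\delta_0$ is solvable without communication, whether or not the agents are masked.*

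*Proof of (i).* Let agent $l$ be unmasked. Choose $w^\pm=\sum_{j\in\mathcal A_l}w_j^\pm$, with $w_j^\pm\in W_j$, such that $\frac12(w^+-w^-)\notin D$. Strict separation gives a unit vector $\theta$ with
$$\gamma:=\tfrac12\theta^T(w^+-w^-)-\max_{d\in D}\theta^Td>0.$$
Set $\mu=\mu(r)$ and $\Delta=\mu/12$.

Agent $l$ sends its twelve parity bits to its audience. In the $j$th of the first twelve rounds, the audience applies $w^+$ or $w^-$ according to $b_{lj}$. Each other agent $i$ applies a fixed $w_i^0\in W_i$. With
$$a^0=\tfrac12(w^++w^-)+\sum_{i\notin\mathcal A_l}w_i^0,$$
we have $b_{lj}\,\theta^T(a-a^0)\ge\gamma$ throughout that round.

Choose $h\le\mu$ so that $k_4h<\gamma/2$ and the state moves by at most $\mu/2$ in twelve rounds. Then choose $\varepsilon<\Delta/4$ with $k_4\varepsilon/h<\gamma/2$. By (10), every agent recovers each bit as the sign of $\theta^T(\hat a_{ik}-a^0)$.

Lemma 4 provides a common $x^*$ with $|x(12h)-x^*|\le\mu$. From time $12h$ on, all agents use (9) with the reference $\Gamma(x^*,t-12h)$. By Lemma 3, every execution succeeds with deadline $12h+T_0$. ∎

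*Proof of (ii).* The idea is to build a continuous loop of trajectories, even though the controllers may be discontinuous. We include the readings (4) throughout. Choose $h\le\tau$ such that $T/h$ is an integer and $\Lambda_Th\le\varepsilon/2$.

A *$k$-execution* is an execution whose signals are defined on $[0,t_k)$. Its *motion* is the pair $(x(0),a|_{[0,t_k)})$, which determines $x$ on $[0,t_k]$. We use two kinds of links between $k$-executions.

- A *slide* is a path of $k$-executions with identical readings, along which $(x(0),d)$ varies continuously in the supremum norm.
- A *swap* is a pair of $k$-executions with identical motions, whose readings differ for at most one agent.

The control wrenches do not change along a slide, so the motion varies continuously. A *chain* is a finite sequence of consecutive links. It traces a continuous path of motions, which pauses at each swap.

*Claim.* For each $k\le T/h$, there is a closed chain of $k$-executions whose initial states trace the loop $(0,R^\circ(\ell),0)$, up to pauses and reparametrization.

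For $k=0$, the loop itself is a slide. Assume the claim for some $k<T/h$.

Define the *nominal reading* of a $k$-execution as the signal
$$t\mapsto\big(x(t_k),\,a(t-\tau)\big),\qquad t\in[t_k,t_{k+1}).$$
Since $h\le\tau$, it is determined by the motion and depends continuously on it. Call a signal on round $k$ *valid* if it is uniformly within $\varepsilon/2$ of the nominal reading. The state moves by at most $\varepsilon/2$ in a round. Hence any valid readings, together with any $D$-valued disturbance on round $k$, extend the $k$-execution to a $(k+1)$-execution. We use only such extensions.

*Step 1: swaps extend.* Take two $k$-executions, possibly equal, with identical motions and with readings that differ at most for agent $i$. They have the same valid signals. Give them valid readings on round $k$ that again differ at most for agent $i$.

Agents outside $\mathcal A_i$ have identical information in the two cases, so they apply identical wrenches. Let $w(t)$ and $w'(t)$ be the total wrenches of $\mathcal A_i$ in the two cases. On round $k$ choose
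$$d=\tfrac12(w'-w),\qquad d'=\tfrac12(w-w').$$
Both lie in $D$ by (11), and $w+d=w'+d'$. The two extensions therefore form a swap.

*Step 2: any two extensions of one $k$-execution are joined by a chain with constant initial state.* Change the readings on round $k$ one agent at a time. By Step 1, each change is a swap for suitable disturbances. Before, between and after these swaps, keep the readings fixed and interpolate the disturbance on round $k$ linearly. Each interpolation is a slide, because $D$ is convex.

*Step 3: slides extend piecewise.* By uniform continuity, a slide splits into finitely many pieces on each of which the nominal reading stays within $\varepsilon/2$ of its value at the start of the piece. Give that starting value to all agents on round $k$, and put $d=0$ there. This extends the piece to a slide of $(k+1)$-executions.

Now extend all links of the closed chain by Steps 1 and 3. Wherever two consecutive links or pieces meet, we obtain two extensions of the same $k$-execution. Joining them by Step 2 proves the claim for $k+1$.

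For $k=T/h$, the chain gives a continuous loop of motions, and hence of state trajectories on $[0,T]$. The orientations along these trajectories form a free homotopy from the initial loop to the loop of orientations at time $T$. By Lemma 1, one execution in the chain has $e_\eta(T)=0$. It can be continued for all later times, using $d=0$ and nominal readings on sufficiently short rounds. ∎

*Proof of (iii).* On the compact set $\mathbb X_0\cap\{|e_\eta|\ge\delta_0\}$, the vector $\psi$ is a Lipschitz function of $R^0$. So $\Gamma(x^0,t)$ is Lipschitz in $x^0$ there, uniformly in $t$.

Agent $i$ selects a point $x^i$ of this set nearest to $y_i(0)$, so that $|x^i-x(0)|\le2\varepsilon$. It uses (9) with $\hat x_{r,i}=\Gamma(x^i,\cdot)$. For small $h$ and $\varepsilon$, Lemma 3 applies with $x_r=\Gamma(x(0),\cdot)$. ∎

The most transparent case is proportional load sharing, in which $W=-W$ has nonempty interior and

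$$W_i=c_iW,\qquad c_i>0,\qquad \sum_ic_i=1,\qquad D=\rho W,\qquad\rho>0.\tag{12}$$

**Corollary 1.** *Suppose that (12) holds and $g=0$. Then Problem 1 is solvable if and only if*
$$\rho<\max_{i\in\mathcal N}\sum_{j\in\mathcal A_i}c_j .$$
*Without communication, this reads $\rho<\max_ic_i$. The same criteria hold for $g\ne0$ under Assumption 1.*

*Proof.* Condition (11) becomes $\sum_{j\in\mathcal A_i}c_j\le\rho$. For $g=0$, Assumption 1 holds whenever $\rho<1$. Apply parts (i) and (ii). ∎

**Remark 2.** Part (ii) applies to tracking of any desired trajectory, since Lemma 1 holds with any orientation in place of $I_3$. It also covers rotation in the plane. In particular, no hybrid or adaptive redesign of a bounded communication-free law can extend part (iii) to all orientations when the agents are masked.

**Remark 3.** A deadline follows from any uniform convergence estimate on $\mathbb X_0$, such as those sought in robust hybrid control. Theorem 1 does not exclude convergence with arbitrarily late 180 degree excursions. If a protocol never returns to $e_\eta=0$ after coming within $r$ of $x_{\rm d}$, then part (ii) shows that arrival itself can be delayed arbitrarily long.

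### 4.2 Randomized Protocols

Consider now (12), with no communication and only the readings (3). Agent $i$ may also use a private random seed, and the seeds are independent. For readings that are piecewise constant on a fixed grid, we require $w_i(t)$ to be jointly measurable in $t$, the reading values and the seed.

Executions are generated by an *environment*, which has its own independent seed. It chooses $x(0)$, selects the readings at time $t$ using the wrenches applied before $t$, and selects $d(t)$ using the wrenches applied up to and including $t$. Thus the disturbance may react to the agents, as static friction does, but it cannot foresee their random choices. We consider only environments for which the closed loop is well defined and obeys (3) and $d\in D$.

Let $\Pi(T,\varepsilon)$ be the supremum over protocols of the infimum over environments of the probability of success with deadline $T$. For independent fair signs $\sigma_i\in\{\pm1\}$, define
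$$P_c(u)=\Pr\Big(\sum_ic_i\sigma_i>u\Big),\qquad I_c(u)=\sup_{\lambda>0}\Big(\lambda u-\sum_i\ln\cosh(\lambda c_i)\Big).$$
Since $\ln\cosh t\le t^2/2$, we have $I_c(u)\ge u^2/(2\sum_ic_i^2)$ for $u>0$.

**Theorem 2.** *Consider the communication-free randomized setting above, under Assumption 1 and (12). Fix the dynamics, $W$, $\rho\in(0,1)$, $\bar p$ and $r$. The constants $k_5,\varepsilon_0,T_0$ below do not depend on $N$ or on the coefficients $c_i$.*

*(i) For every $\varepsilon>0$ and $\gamma\in(0,\rho)$, there is $k_5$ such that, for all $T>0$,*
$$\Pi(T,\varepsilon)\le k_5\,T\,e^{-I_c(\rho-\gamma)}.$$

*(ii) For every $\gamma\in(0,1-\rho)$, there is $\varepsilon_0(\gamma)>0$ such that, for all $\varepsilon\le\varepsilon_0(\gamma)$ and all integers $m\ge1$,*
$$\Pi\big(12(m+1)+T_0,\varepsilon\big)\ge1-12\big(1-P_c(\rho+\gamma)\big)^m.$$

*(iii) Let $c_i=1/N$ and $T_N(\varepsilon)=\inf\{T:\Pi(T,\varepsilon)\ge\frac12\}$. For $\gamma\in(0,1-\rho)$ and $0<\varepsilon\le\varepsilon_0(\gamma)$,*
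$$\varphi(\rho)\le\liminf_{N\to\infty}\frac{\ln T_N(\varepsilon)}N\le\limsup_{N\to\infty}\frac{\ln T_N(\varepsilon)}N\le\varphi(\rho+\gamma).$$

*Proof of (i).* Fix a protocol and $\lambda>0$. Choose $h$ such that $T/h$ is an integer and $\Lambda_Th\le\varepsilon/3$. We construct a deterministic trajectory that fails, and an environment that keeps the object near it with high probability.

*Step 1: a failing trajectory.* Let $\nu_{ik}$ be uniform on the ball of radius $\varepsilon/3$ in $\mathbb R^{18}$, independent of one another and of the agents' seeds. For $\ell\in[0,1]$, start from $\bar x(0)=(0,R^\circ(\ell),0)$ and proceed round by round.

Given $\bar x$ on $[0,t_k]$, set $\bar y_i=\bar x(t_k)+\nu_{ik}$ on round $k$. Let $\bar w_i$ be the response of agent $i$ to $\bar y_i$. Continue $\bar x$ through round $k$ by solving (2) with the deterministic net wrench

$$\bar a(t)=\sum_i\frac{\tanh(\lambda c_i)}{\lambda c_i}\,\mathbb E\,\bar w_i(t)\in W.\tag{13}$$

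The uniform distribution on a ball depends continuously on its center in total variation. Hence, if $\bar x(t_0),\dots,\bar x(t_k)$ are continuous in $\ell$, then so is $\bar a$ on round $k$, in the supremum norm. By induction, $\bar x$ is continuous in $(\ell,t)$, and it is the same for $\ell=0$ and $\ell=1$.

By Lemma 1, there is $\ell$ for which $\bar x(T)$ has $e_\eta=0$, so that $|\bar x(T)-x_{\rm d}|\ge2\sqrt2$. Fix this $\ell$. Because $\bar x$ is deterministic, the signals $\bar w_1,\dots,\bar w_N$ are independent.

*Step 2: concentration around $\bar a$.* Suppose that $|\theta^Tw|\le1$ on $W$. Then $X_i=\theta^T\bar w_i(t)/c_i$ lies in $[-1,1]$. For $u>0$, convexity of the exponential and the inequality $1+\xi\le e^\xi$ give
$$\mathbb Ee^{uX_i}\le\cosh u+\mathbb EX_i\,\sinh u\le\cosh u\,\exp(\mathbb EX_i\,\tanh u).$$
Put $u=\lambda c_i$ and multiply over $i$. The factors in (13) were chosen so that the result is
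$$\mathbb E\exp\Big(\lambda\theta^T\Big(\sum_i\bar w_i(t)-\bar a(t)\Big)\Big)\le\prod_i\cosh(\lambda c_i).\tag{14}$$

Let $D'=(\rho-\gamma/2)W$. Each boundary point $f$ of $D'$ has a supporting vector $\theta$ of the above kind with $\theta^Tf=\rho-\gamma/2$. By compactness of the boundary and scaling, there is a finite set $\Theta$ of such vectors, depending only on $W,\rho,\gamma$, such that every $f\notin D'$ satisfies $\theta^Tf>\rho-\gamma$ for some $\theta\in\Theta$.

Let $\mathcal E$ be the random set of times $t<T$ at which $\sum_i\bar w_i-\bar a\notin D'$. By (14), Markov's inequality and Fubini's theorem,

$$\mathbb E\operatorname{meas}(\mathcal E)\le T\,|\Theta|\,e^{-\lambda(\rho-\gamma)}\prod_i\cosh(\lambda c_i).\tag{15}$$

*Step 3: the environment.* Choose $\beta'>0$ with $\beta'\mathbb B\subset\frac\gamma2W$. Set $r'=\min\{\varepsilon/3,\frac12\}$, and let $\zeta=\zeta(r',\beta')$ be given by Lemma 2.

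The environment takes $x(0)=\bar x(0)$. On round $k$, it supplies $y_i=\bar y_i$ if $|x(t_k)-\bar x(t_k)|\le\varepsilon/3$, and $y_i=x(t_k)$ otherwise. In both cases (3) holds. With $f=\sum_iw_i-\bar a$ and $s=s(x,\bar x)$, it applies

$$d=-f\,\mathbf 1_{\{f\in D'\}}-\frac{\beta's}{\max\{|s|,\zeta/\beta'\}}\ \in\ D'+\tfrac\gamma2W=D.\tag{16}$$

In each round, the wrenches are determined by the seeds and the readings already chosen, and (16) is locally Lipschitz in $x$. The closed loop is therefore well defined. After time $T$, the environment uses $d=0$ and rapidly sampled exact readings. Whenever $f\in D'$, (16) implies (5) with $a_r=\bar a$.

Let $T'$ be the first time in $[0,T]$ at which $\operatorname{dist}(\bar x,\mathbb X_s)=1$, or $T'=T$ if there is none. Suppose that $\operatorname{meas}(\mathcal E)\le\zeta$. Consider the auxiliary solution driven by $w_i=\bar w_i$ and (16). By Lemma 2, it stays within $r'$ of $\bar x$ on $[0,T']$. Since $r'\le\varepsilon/3$, induction over the rounds shows that it coincides with the actual execution on $[0,T']$.

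If $\operatorname{dist}(\bar x(T'),\mathbb X_s)=1$, then $x(T')\notin\mathbb X_s$. Otherwise $T'=T$ and $|x(T)-x_{\rm d}|\ge2\sqrt2-\frac12>r$. In both cases the execution fails.

Success therefore requires $\operatorname{meas}(\mathcal E)>\zeta$. Apply Markov's inequality with (15) and optimize over $\lambda$. This proves (i) with $k_5=|\Theta|/\zeta$. ∎

*Proof of (ii).* Choose $\theta$ and $w^*\in W$ with $\theta^Tw^*=\max_{w\in W}\theta^Tw=1$. Put $\mu_1=\mu(r)$, $\mu_2=\mu(\mu_1/2)$ and $\Delta=\mu_1/12$. Choose $h\le\mu_2$ with $1/h$ an integer, and then $\varepsilon_0<\min\{\mu_2,\Delta/4\}$, so that $|\theta|k_4(h+\varepsilon_0/h)\le\gamma/2$.

Until time $12(m+1)$, each round that starts at an integer time is a *vote*. In the other rounds, agent $i$ uses (9) with $\hat x_{r,i}=y_i(0)$. The votes form a $\mu_2$-sparse set. Lemma 3, with the constant reference $x(0)$, shows that $|x-x(0)|<\mu_1/2$ during this entire phase.

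Each coordinate $j\in\{1,\dots,12\}$ is assigned $m+1$ consecutive votes. Agent $i$ starts them with the opinion $o_i=b_{ij}$, and in a vote it applies $o_ic_iw^*$. Let $\alpha$ be the average of $\theta^Ta$ over the vote, and let $\alpha_i=\theta^T\hat a_{ik}$ be the estimate of agent $i$. By (12) and (10),
$$\Big|\alpha-\sum_ic_io_i\Big|\le\rho,\qquad|\alpha_i-\alpha|\le\gamma/2.$$
After the vote, every agent draws a fresh fair sign $\sigma_i$ and updates
$$o_i\leftarrow\begin{cases}\operatorname{sgn}\alpha_i,&|\alpha_i|>\gamma/2,\\ \sigma_i,&\text{otherwise.}\end{cases}$$

If $|\alpha|>\gamma$, all agents adopt $\operatorname{sgn}\alpha$. Since $1-\rho>\gamma$, a unanimous opinion is never changed. Any unanimous outcome is thus the initial opinion of some agent.

After an arbitrary vote, put $o=\operatorname{sgn}\alpha$, with $o=1$ if $\alpha=0$. Every agent that does not use its coin adopts $o$. So the updated opinions satisfy $o\,o_i\ge o\,\sigma_i$ for all $i$.

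The fresh signs are independent of the past, including $o$. Hence, with conditional probability $P_c(\rho+\gamma)$, we have $o\sum_ic_i\sigma_i>\rho+\gamma$. In that event, the next vote has $o\alpha>\gamma$ whatever the disturbance, and it produces unanimity.

The probability of disagreement after $m+1$ votes is therefore at most $(1-P_c(\rho+\gamma))^m$. By a union bound, all twelve bits are agreed with the stated probability. Lemma 4 then gives a common $x^*$ within $\mu_1$ of the current state. The agents track $\Gamma(x^*,\cdot)$ using (9), and Lemma 3 completes the proof. ∎

*Proof of (iii).* For equal shares and $0<u<1$, direct maximization gives $I_c(u)=N\varphi(u)$. By (i), $T_N(\varepsilon)\ge e^{N\varphi(\rho-\gamma')}/(2k_5)$ for every $\gamma'\in(0,\rho)$, where $k_5$ depends on $\gamma'$ but not on $N$. Letting $N\to\infty$ and then $\gamma'\to0$ proves the lower bound.

For the upper bound, take $m=\lceil(\ln24)/P_c(\rho+\gamma)\rceil$ in (ii). Stirling's formula gives $P_c(\rho+\gamma)=e^{-N\varphi(\rho+\gamma)+o(N)}$. ∎

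**Remark 4.** The lower bound concerns physical time, and it holds however fast the agents sample and switch. Independence of the seeds is essential. If the agents share a seed that is hidden from the environment, they can use a common coin, as in Rabin (1983). The proof of (ii) then applies with $P_c$ replaced by $\frac12$, and the deadline no longer depends on $N$.

## 5. Illustrative Examples

Take $g=0$ and proportional load sharing. Two equal agents without communication can solve Problem 1 exactly when $\rho<\frac12$. Twenty equal agents can do so exactly when $\rho<0.05$. In both cases, this is the disturbance that one agent could overcome while the others stay idle.

If the twenty agents form four mutually isolated connected groups of five, the margin rises to $0.25$. It reaches $1$ exactly when the communication graph has a directed spanning tree, and a single twelve-bit broadcast is then enough.

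With private randomization, equal shares and $\rho=\frac12$, equation (1) gives $\varphi(\rho)\approx0.131$. For large teams with accurate sensors, the optimal deadline therefore grows roughly like $1.14^N$.

Theorem 1 also gives a design rule for general wrench sets. Under Assumption 1, a team without communication needs just one agent whose wrench set is wider than $D$ along one direction. That agent need not be able to lift the object or exert any torque, because its only special task is to signal.

## 6. Conclusion

For a jointly capable team with known dynamics and convex wrench limits, we have given a necessary and sufficient condition for robust manipulation from rest at every orientation by a fixed deadline, on any fixed communication graph. Without communication, strengths add for initial errors bounded away from 180 degrees, whereas the global task requires one agent that the disturbance cannot mask. Private randomization removes this requirement under proportional load sharing. For equal agents without force/torque sensors, it does so at an exponential cost in time, whose rate we have determined for small sensor errors. Compliant grasps, time-varying graphs and disturbances that cannot react to randomized agents remain to be studied.
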